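# A SHARP RELAXATION CRITERION FOR THE DOUBLE INERTIAL RELAXED PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial relaxed projection algorithm (DIRPA) of Zou and Ye projects onto a half-space enlarged by a parameter $\gamma$. For solvable variational inequalities with a Lipschitz pseudomonotone operator $F$ and weakly sequentially lower semicontinuous $\|F\|$, they proved weak convergence when $\gamma<(1-\mu)/2$, where $\mu$ is the step-size parameter. We show that the exact threshold under their other assumptions is $1-\mu$. We also treat variable $\gamma_n\ge0$ whose excess over $1-\mu$ is summable, or sufficiently small relative to the accumulated deficit. For such sequences, weak convergence to a solution is guaranteed if and only if $\sum_n\max\{1-\mu-\gamma_n,0\}=\infty$. At $\gamma=1-\mu$ the iterates may stall, but the feasible auxiliary points have only solutions as weak cluster points and converge in finite dimensions. For constant $\gamma>1-\mu$ this can fail too. The convergence theorem allows non-monotone inertial parameters and a relative error in the projection onto the feasible set.

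**Keywords.** Variational inequalities, Double inertial step, Relaxed half-space, Sharp threshold, Weak convergence.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subseteq\mathbb H$ is nonempty, closed and convex, and $F:\mathbb H\to\mathbb H$ is continuous. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C, \tag{1.1}$$

and its dual asks for $x^*\in C$ with

$$\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

We write $S$ and $S_D$ for the two solution sets. Minty's lemma gives $S_D\subseteq S$, with equality for pseudomonotone $F$.

The extragradient method of Korpelevich [1] projects twice onto $C$ in every iteration. Censor, Gibali and Reich [2] replaced the second projection by an explicit one:

$$\begin{cases}y^n=P_C(x^n-\lambda F(x^n)),\\ T_n=\{w:\langle x^n-\lambda F(x^n)-y^n,w-y^n\rangle\le0\},\\ x^{n+1}=P_{T_n}(x^n-\lambda F(y^n)).\end{cases}$$

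Yao, Iyiola and Shehu [3] combined this scheme with two inertial steps and a self-adaptive step-size. Anh [4] enlarged the half-space by a multiple of a squared residual. Zou and Ye [5] joined these ideas in DIRPA:

$$\begin{cases}z^n=x^n+\delta_n(x^n-x^{n-1}),\qquad \omega^n=x^n+\theta_n(x^n-x^{n-1}),\\ y^n=P_C(\omega^n-\lambda_nF(\omega^n)),\\ T_n=\{w:\langle\omega^n-\lambda_nF(\omega^n)-y^n,w-y^n\rangle\le\gamma\|\omega^n-y^n\|^2\},\\ x^{n+1}=(1-\alpha_n)z^n+\alpha_nP_{T_n}(\omega^n-\lambda_nF(y^n)).\end{cases} \tag{1.3}$$

The step-size depends on a parameter $\mu\in(0,1)$ through

$$\lambda_{n+1}=\min\left\{\frac{\mu\|\omega^n-y^n\|}{\|F(\omega^n)-F(y^n)\|},\lambda_n\right\}, \tag{1.4}$$

where the quotient is $+\infty$ if its denominator vanishes.

In [5, Theorem 3.10], $F$ is pseudomonotone and Lipschitz continuous, $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous, and $S\ne\emptyset$. The theorem gives weak convergence to a solution for $\gamma<(1-\mu)/2$ and suitably bounded nondecreasing sequences $\{\delta_n\},\{\theta_n\},\{\alpha_n\}$. The condition $\gamma\ge0$ is implicit there, since the proof uses $C\subseteq T_n$.

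Related methods have been extended to quasimonotone operators [6], uniformly continuous operators [7] and, with double inertia, certain non-monotone operators [8]. As far as we know, the admissible size of the enlargement in (1.3) has not been determined. Optimizing Young's inequality in the proof of [5] gives only $\gamma<(1-\mu^2)/2$, which has the form of the relative error condition of Solodov and Svaiter [9].

We determine this size, and we allow a variable parameter $\gamma_n\ge0$. With $[t]_+=\max\{t,0\}$, define its *deficit* and *excess* by

$$\kappa_n=[1-\mu-\gamma_n]_+,\qquad\sigma_n=[\gamma_n-(1-\mu)]_+.$$

Our restriction on the excess is that, for some index $N$,

$$\sum_{k=m}^{n}\sigma_k\le\varepsilon\Big(1+\sum_{k=m}^{n}\kappa_k\Big),\quad\forall n\ge m\ge N. \tag{1.5}$$

Here $\varepsilon>0$ is a constant determined by $\mu$ and the bounds on the other parameters, and it does not depend on the problem. Every summable excess satisfies (1.5). Under the remaining assumptions of [5], or the weaker Assumption 3.2 below, we prove the following.

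1. Subject to (1.5), weak convergence of $\{x^n\}$ to a solution is guaranteed if and only if $\sum\kappa_n=\infty$ (Theorem 3.10 and Corollary 3.11). For constant $\gamma$, the exact range is $0\le\gamma<1-\mu$.
2. For $\gamma=1-\mu$, all weak cluster points of $\{y^n\}$ are still solutions, and $\{y^n\}$ converges if $\dim\mathbb H<\infty$.
3. For every constant $\gamma>1-\mu$, the sequence $\{x^n\}$ can be unbounded while $\{y^n\}$ stays at a non-solution (Example 4.2). Also, $\varepsilon$ in (1.5) cannot be taken arbitrarily large (Example 4.3).

Assumption 3.2 requires no monotonicity of the parameter sequences. It also permits feasible inexact projections, a device used for the extragradient method in [10].

Near the threshold, the usual estimate for the distance to a solution no longer forces $\|\omega^n-y^n\|\to0$. We show that it does force $y^n$ to approach $P_C(\omega^n)$. The distance to $C$ then becomes a second Lyapunov function. It shows that $\|\omega^n-y^n\|$ converges, and it compensates for the steps with $\gamma_n>1-\mu$. The inertial terms are handled with the weights of Attouch and Cabot [11], and cluster points are identified by the known argument of [12, 6].

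Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorem, and Section 4 gives the examples that prove sharpness.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence.

**Definition 2.1.** The mapping $F$ is called

(1) *$L$-Lipschitz continuous* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb H$;

(2) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in\mathbb H$;

(3) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in\mathbb H$.

The metric projection $P_C$ and the mapping $I-P_C$ are nonexpansive [13]. For $x\in\mathbb H$ and $y\in C$,

$$\langle x-P_C(x),y-P_C(x)\rangle\le0, \tag{2.1}$$

$$\|P_C(x)-y\|^2\le\|x-y\|^2-\operatorname{dist}(x,C)^2. \tag{2.2}$$

We also use, for $t\in\mathbb R$ and $x,y\in\mathbb H$, the identity

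$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.3}$$

**Lemma 2.2** ([13, Lemma 5.31]). *Let $a_n,b_n,p_n,q_n\ge0$ satisfy $a_{n+1}\le(1+p_n)a_n-b_n+q_n$ and $\sum(p_n+q_n)<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

**Lemma 2.3** ([14]). *Let $\emptyset\ne\Omega\subseteq\mathbb H$. If $\{\|x^n-x\|\}$ converges for each $x\in\Omega$, and all weak sequential cluster points of $\{x^n\}$ lie in $\Omega$, then $\{x^n\}$ has a weak limit in $\Omega$.*

## 3. Algorithm and Its Convergence Analysis

We study the following form of DIRPA.

**Algorithm 3.1.**

**Step 1.** Choose $\mu\in(0,1)$, $\lambda_1>0$ and $x^0,x^1\in\mathbb H$. Put $n=1$.

**Step 2.** With parameters as in Assumption 3.2, form $z^n$ and $\omega^n$ as in (1.3). Find $y^n\in C$ such that $v^n:=\omega^n-\lambda_nF(\omega^n)-y^n$ satisfies

$$\langle v^n,y-y^n\rangle\le\eta_n\|\omega^n-y^n\|^2,\quad\forall y\in C. \tag{3.1}$$

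**Step 3.** Put $T_n=\{w\in\mathbb H:\langle v^n,w-y^n\rangle\le\gamma_n\|\omega^n-y^n\|^2\}$ and

$$u^n=P_{T_n}(\omega^n-\lambda_nF(y^n)),\qquad x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n.$$

**Step 4.** Compute $\lambda_{n+1}$ from (1.4), increase $n$ by one, and return to Step 2.

**Assumption 3.2.**

(I) $F$ is quasimonotone and $L$-Lipschitz continuous on $\mathbb H$.

(II) $S_D\ne\emptyset$.

(III) If $p^k\in C$, $p^k\rightharpoonup p$ and $F(p^k)\to0$, then $p\in S_D$.

(IV) There are constants $0<\underline\alpha\le\bar\alpha<1$ and $0\le\bar\delta\le\bar\theta$ such that

$$\underline\alpha\le\alpha_n\le\bar\alpha,\qquad0\le\delta_n\le\bar\delta,\qquad\delta_n\le\theta_n\le\bar\theta.$$

The numbers $\bar\beta=(1-\bar\alpha)\bar\delta+\bar\alpha\bar\theta$ and $A=(1-\bar\alpha)(1-\bar\delta)/\bar\alpha$ satisfy

$$\bar\beta<1,\qquad A(1-\bar\beta)>(1+\bar\theta)\bar\beta.$$

(V) $\gamma_n\ge0$ and $0\le\eta_n\le\min\{\gamma_n/2,M\kappa_n\}$ for a constant $M\ge0$.

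The parameters may depend on the iterates. We call a positive constant *structural* if it depends only on $\mu,\underline\alpha,\bar\alpha,\bar\delta,\bar\theta$ and $M$.

**Remark 3.3.** The choice $\eta_n=0$, $\gamma_n=\gamma$ gives (1.3), and the assumptions of [5] imply Assumption 3.2. Conditions (I) and (II) are immediate. In (III), lower semicontinuity gives $F(p)=0$, so $p\in S=S_D$.

For (IV), the parameters of [5] satisfy the required bounds with $\bar\theta=1$, $\bar\alpha=1/(1+\Lambda)$ and some $\bar\delta<1-\sqrt{2/\Lambda}$, where $\Lambda>2$. Thus $\Lambda(1-\bar\delta)^2>2$, $A=\Lambda(1-\bar\delta)>2$ and $1-\bar\beta=A\bar\alpha>\bar\alpha$. Consequently

$$A(1-\bar\beta)=\Lambda(1-\bar\delta)^2(1-\bar\alpha)>2(1-\bar\alpha)>2\bar\beta.$$

**Remark 3.4.** The exact projection $\bar y^n=P_C(\omega^n-\lambda_nF(\omega^n))$ always satisfies (3.1), and (3.1) implies $C\subseteq T_n$. Hence the algorithm is well defined. If $C$ is bounded, $\eta_n>0$ and $\bar y^n\ne\omega^n$, then every point of $C$ sufficiently close to $\bar y^n$ satisfies (3.1). For constant $\gamma<1-\mu$, one may take $\eta_n=\gamma/2$.

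**Remark 3.5.** By (1.4), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Therefore $\nu_n:=\mu^2(\lambda_n^2/\lambda_{n+1}^2-1)$ is nonnegative and summable, and

$$\lambda_n^2\|F(\omega^n)-F(y^n)\|^2\le(\mu^2+\nu_n)\|\omega^n-y^n\|^2. \tag{3.2}$$

The first lemma is the standard argument of [12, 6].

**Lemma 3.6.** *Let Assumption 3.2(I) and (III) hold. Suppose that $p^k\in C$, $p^k\rightharpoonup p$, and $\liminf_k\langle F(p^k),y-p^k\rangle\ge0$ for every $y\in C$. Then $p\in S_D$.*

*Proof.* Since $C$ is weakly closed, $p\in C$. If $\liminf\|F(p^k)\|=0$, apply (III) to a subsequence. Otherwise fix $y\in C$ and put, for large $k$,

$$w^k=y+\Big([\langle F(p^k),p^k-y\rangle]_++\frac1k\Big)\frac{F(p^k)}{\|F(p^k)\|^2}.$$

Then $w^k\to y$ and $\langle F(p^k),w^k-p^k\rangle>0$. Quasimonotonicity gives $\langle F(w^k),w^k-p^k\rangle\ge0$. In the limit, $\langle F(y),y-p\rangle\ge0$. □

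From now on we write

$$d^n=\omega^n-y^n,\qquad r_n=\|d^n\|,\qquad q^n=u^n-y^n,\qquad g^n=\omega^n-u^n=d^n-q^n,$$

$$e^n=\lambda_n(F(\omega^n)-F(y^n)),\qquad a^n=e^n-\mu q^n.$$

The formula for projection onto a half-space gives $u^n=\omega^n-\lambda_nF(y^n)-s_nv^n$ with $s_n\ge0$, where we take $s_n=0$ if $v^n=0$. Moreover $\langle v^n,q^n\rangle\le\gamma_nr_n^2$, with equality if $s_n>0$. It follows that

$$g^n=\lambda_nF(y^n)+s_nv^n,\qquad q^n=e^n+(1-s_n)v^n, \tag{3.3}$$

$$\|q^n\|^2\le\langle e^n,q^n\rangle+(1-s_n)\gamma_nr_n^2. \tag{3.4}$$

The gain and the loss in one step will be measured by

$$Q_n=\|a^n\|^2+(s_n\gamma_n+\kappa_n)r_n^2,\qquad R_n=(\sigma_n+\nu_n)r_n^2.$$

**Lemma 3.7.** *Under Assumption 3.2, for every $x^*\in S_D$ and $n\ge1$,*

$$\|u^n-x^*\|^2\le\|\omega^n-x^*\|^2-\frac\mu2Q_n+\frac2\mu R_n, \tag{3.5}$$

$$\langle g^n,d^n\rangle\ge-\frac1\mu R_n, \tag{3.6}$$

$$\|P_C(\omega^n)-y^n\|^2\le2\|g^n\|^2+\frac{2(1+M)}{(1-\mu)^2}Q_n. \tag{3.7}$$

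*Proof.* We omit the index $n$. Expanding $\|e-\mu q\|^2$ and using (3.2) and (3.4), we obtain

$$\|a\|^2\le\big(\mu^2+\nu+2\mu(1-s)\gamma\big)r^2-\mu(2-\mu)\|q\|^2.$$

Since $\gamma=1-\mu-\kappa+\sigma$, this reads

$$r^2-\|q\|^2\ge\frac{\|a\|^2-\nu r^2}{\mu(2-\mu)}+\frac{2(s\gamma+\kappa-\sigma)}{2-\mu}r^2. \tag{3.8}$$

The right side is at least $-2R/\mu$. As $2\langle g,d\rangle=\|g\|^2+r^2-\|q\|^2$, this proves (3.6).

By (3.3), (1.2) and (3.1), we have $\langle g,y-x^*\rangle\ge-s\eta r^2\ge-s\gamma r^2/2$. Hence

$$\|u-x^*\|^2-\|\omega-x^*\|^2=\|q\|^2-r^2-2\langle g,y-x^*\rangle\le\|q\|^2-r^2+s\gamma r^2.$$

Inserting (3.8) gives (3.5), because $\frac2{2-\mu}-1\ge\frac\mu2$ and $1\le\frac1{\mu(2-\mu)}\le\frac1\mu$.

For (3.7), put $\rho=[1-s]_+/(1-\mu)$. If $s\le1$, then (3.3) gives $(1-\mu)(q-\rho v)=a$. If $s>1$, then $\rho=0$, and (3.4) gives $(1-\mu)\|q\|^2\le\langle a,q\rangle$. In both cases,

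$$\|d-\rho v\|\le\|g\|+\|q-\rho v\|\le\|g\|+\frac{\|a\|}{1-\mu}.$$

Let $w=P_C(\omega)-y$. By (2.1) and (3.1),

$$\|w\|^2\le\langle d,w\rangle\le\|d-\rho v\|\,\|w\|+\rho\eta r^2.$$

Young's inequality and $\eta\le M\kappa$ now yield

$$\|w\|^2\le\|d-\rho v\|^2+2\rho\eta r^2\le2\|g\|^2+\frac{2\|a\|^2}{(1-\mu)^2}+\frac{2M\kappa r^2}{1-\mu},$$

which implies (3.7). □

We next bring in the inertia. Put $\Delta^n=x^n-x^{n-1}$, $D_n=\|\Delta^n\|^2$ and $\beta_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$. Then $\delta_n\le\beta_n\le\bar\beta$ and

$$\Delta^{n+1}=\beta_n\Delta^n-\alpha_ng^n. \tag{3.9}$$

Following [11], define along the given run $t_n=1+\sum_{j\ge n}\prod_{i=n}^j\beta_i$. These weights satisfy

$$t_n=1+\beta_nt_{n+1},\qquad1\le t_n\le\frac1{1-\bar\beta}.$$

Set $\xi^n=x^n+(t_n-1)\Delta^n$ and $\tau_n=\alpha_nt_{n+1}$. Since $\xi^{n+1}=x^n+t_{n+1}\Delta^{n+1}$, equation (3.9) gives

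$$\xi^{n+1}=\xi^n-\tau_ng^n,\qquad\underline\alpha\le\tau_n\le\frac1{1-\bar\beta}. \tag{3.10}$$

By (IV), the constant $c=\frac12\big(A-(1+\bar\theta)\bar\beta/(1-\bar\beta)\big)$ is positive, and

$$A-(1+\bar\theta)(t_n-1)\ge2c. \tag{3.11}$$

For a fixed $x^*\in S_D$, define

$$E_n=\|\xi^n-x^*\|^2+\big(t_n(A+1-t_n)-c\big)D_n,$$

$$W_n=\operatorname{dist}(\xi^n,C)^2,\qquad\Pi_n=Q_n+D_n+\|g^n\|^2.$$

By (3.11), $E_n\ge\|\xi^n-x^*\|^2+cD_n$.

**Lemma 3.8.** *Under Assumption 3.2, there is a structural constant $K\ge1$ such that, for all $n\ge1$,*

$$E_{n+1}\le E_n-K^{-1}\Pi_n+KR_n, \tag{3.12}$$

$$W_{n+1}\le W_n+K(\Pi_n+R_n), \tag{3.13}$$

$$\big(\sqrt{W_n}-r_n\big)^2\le K\Pi_n. \tag{3.14}$$

*Proof.* Put $\varphi_n=\|x^n-x^*\|^2$ and $J_n=\|u^n-x^*\|^2-\|\omega^n-x^*\|^2$. Apply (2.3) to $x^{n+1}$, $z^n$ and $\omega^n$. Since $\alpha_n(u^n-z^n)=\Delta^{n+1}-\delta_n\Delta^n$ and $\delta_n,\theta_n\le\bar\theta$, we get

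$$\varphi_{n+1}-\varphi_n\le\beta_n(\varphi_n-\varphi_{n-1})+(1+\bar\theta)\beta_nD_n+\alpha_nJ_n-\frac{1-\alpha_n}{\alpha_n}\|\Delta^{n+1}-\delta_n\Delta^n\|^2.$$

The definition of $A$ and the inequality $2\langle\Delta^{n+1},\Delta^n\rangle\le D_{n+1}+D_n$ give

$$\frac{1-\alpha_n}{\alpha_n}\|\Delta^{n+1}-\delta_n\Delta^n\|^2\ge\frac{A}{1-\delta_n}\|\Delta^{n+1}-\delta_n\Delta^n\|^2\ge A(D_{n+1}-\delta_nD_n).$$

As $\delta_n\le\beta_n$, the numbers $\chi_n=\varphi_n-\varphi_{n-1}+AD_n$ therefore satisfy

$$\chi_{n+1}\le\beta_n\chi_n+(1+\bar\theta)\beta_nD_n+\alpha_nJ_n.$$

By (2.3), $E_n+cD_n=\varphi_{n-1}+t_n\chi_n$. Multiplying the last inequality by $t_{n+1}$ and adding $\varphi_n$, we find

$$\begin{aligned}E_{n+1}+cD_{n+1}&\le\varphi_n+(t_n-1)\chi_n+(1+\bar\theta)(t_n-1)D_n+\tau_nJ_n\\&=E_n+cD_n-\big(A-(1+\bar\theta)(t_n-1)\big)D_n+\tau_nJ_n.\end{aligned}$$

With (3.11), (3.5) and (3.10), this yields

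$$E_{n+1}\le E_n-c(D_n+D_{n+1})-\frac{\underline\alpha\mu}2Q_n+\frac{2}{\mu(1-\bar\beta)}R_n.$$

By (3.9), $\underline\alpha^2\|g^n\|^2\le2(D_n+D_{n+1})$. Hence (3.12) holds for every sufficiently large structural $K$.

Now let $h^n=\xi^n-P_C(\xi^n)$. Since $I-P_C$ is nonexpansive,

$$\|h^n-d^n\|\le\|\xi^n-\omega^n\|+\|P_C(\omega^n)-y^n\|.$$

Here $\xi^n-\omega^n=(t_n-1-\theta_n)\Delta^n$. Thus (3.7) gives $\|h^n-d^n\|^2\le K_1\Pi_n$ with $K_1$ structural, which proves (3.14). Finally, by (3.10) and (3.6),

$$\begin{aligned}W_{n+1}&\le\|\xi^{n+1}-P_C(\xi^n)\|^2\\&=W_n-2\tau_n\langle g^n,d^n\rangle-2\tau_n\langle g^n,h^n-d^n\rangle+\tau_n^2\|g^n\|^2\\&\le W_n+\frac{2\tau_n}\mu R_n+\big(2\tau_n\sqrt{K_1}+\tau_n^2\big)\Pi_n.\end{aligned}$$

This proves (3.13). □

From now on we fix the structural constant

$$\varepsilon=\frac1{48K^3}. \tag{3.15}$$

**Lemma 3.9.** *Let Assumption 3.2 hold, and let (1.5) hold with $\varepsilon$ from (3.15). Then:*

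(1) $\sum(\Pi_n+R_n)<\infty$;

(2) *$\{\|x^n-x^*\|\}$ converges for every $x^*\in S_D$;*

(3) *$\{r_n\}$ and $\{\operatorname{dist}(x^n,C)\}$ converge to the same limit.*

*Proof.* Fix $x^*\in S_D$. We first bound $r_n^2$ by a multiple of $E_n$. Let $\bar y^n$ be the exact projection of Remark 3.4. Adding (3.1) with $y=\bar y^n$ to (2.1) gives $\|y^n-\bar y^n\|^2\le\eta_nr_n^2$. If $\eta_n>0$, then $\kappa_n>0$ and so $\gamma_n<1$. Thus $\eta_n\le1/2$ for all $n$, and $r_n\le4\|\omega^n-\bar y^n\|$. Since $x^*=P_C(x^*-\lambda_nF(x^*))$, we obtain

$$r_n\le4(2+\lambda_1L)\|\omega^n-x^*\|.$$

Also $\|\omega^n-x^*\|\le\|\xi^n-x^*\|+|t_n-1-\theta_n|\sqrt{D_n}$. Therefore

$$r_n^2\le BE_n \tag{3.16}$$

for some constant $B$, which may depend on $\lambda_1L$.

For $n\ge N$, define

$$b_n=\sup_{m\ge n}\sum_{k=n}^{m-1}(\sigma_k-\varepsilon\kappa_k),$$

where the empty sum is zero. By (1.5) and the definition of $b_n$,

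$$0\le b_n\le\varepsilon,\qquad b_{n+1}-b_n\le\varepsilon\kappa_n-\sigma_n.$$

Since $\sigma_n\kappa_n=0$, the case $m=n$ of (1.5) also gives $\sigma_n\le\varepsilon$.

Inequality (3.14) implies $\frac12r_n^2-K\Pi_n\le W_n\le2r_n^2+2K\Pi_n$. Using $\kappa_n\le1$ and $\kappa_nr_n^2\le\Pi_n$, we deduce

$$\kappa_nW_n\le4K\Pi_n,\qquad\sigma_nW_n\ge\tfrac12\sigma_nr_n^2-\varepsilon K\Pi_n.$$

Together with (3.13), these bounds give

$$\begin{aligned}b_{n+1}W_{n+1}-b_nW_n&\le(\varepsilon\kappa_n-\sigma_n)W_n+\varepsilon K(\Pi_n+R_n)\\&\le6\varepsilon K\Pi_n-\big(\tfrac12-\varepsilon K\big)R_n+\tfrac12\nu_nr_n^2.\end{aligned}$$

Put $V_n=E_n+4Kb_nW_n$. By (3.12), (3.15) and (3.16),

$$\begin{aligned}V_{n+1}&\le V_n-(K^{-1}-24\varepsilon K^2)\Pi_n-(K-4\varepsilon K^2)R_n+2K\nu_nr_n^2\\&\le(1+2KB\nu_n)V_n-\frac1{2K}(\Pi_n+R_n).\end{aligned}$$

As $\sum\nu_n<\infty$, Lemma 2.2 proves (1).

Applying Lemma 2.2 to (3.12) and (3.13), we see that $\{E_n\}$ and $\{W_n\}$ converge. By (1), $D_n\to0$, and hence $\xi^n-x^n\to0$. Statement (2) now follows from the definition of $E_n$, and (3) follows from (3.14). □

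**Theorem 3.10.** *Let Assumption 3.2 hold. Suppose that $\{\gamma_n\}$ satisfies (1.5) with the structural constant (3.15), as it does whenever $\sum\sigma_n<\infty$. Then Algorithm 3.1 has the following properties.*

(1) *The sequences $\{x^n\}$ and $\{y^n\}$ are bounded, $\sum\|y^n-P_C(x^n)\|^2<\infty$, and every weak cluster point of $\{y^n\}$ lies in $S_D$.*

(2) *If $\{y^n\}$ has a strong cluster point, in particular if $\dim\mathbb H<\infty$, then $\{y^n\}$ converges strongly to a point of $S_D$.*

(3) *If*

$$\sum_{n=1}^\infty[1-\mu-\gamma_n]_+=\infty, \tag{3.17}$$

*then $\{x^n\}$ and $\{y^n\}$ converge weakly to the same point of $S_D\subseteq S$.*

*Proof.* 1. Boundedness follows from Lemma 3.9. The series converges by (3.7) and Lemma 3.9(1), because $\|\omega^n-x^n\|^2\le\bar\theta^2D_n$. For $y\in C$, relations (3.3) and (3.1) give

$$\lambda_n\langle F(y^n),y-y^n\rangle=\langle g^n-s_nv^n,y-y^n\rangle\ge-\|g^n\|\,\|y-y^n\|-Q_n.$$

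The right side tends to zero and $\inf\lambda_n>0$. Lemma 3.6 therefore applies to every weakly convergent subsequence of $\{y^n\}$.

2. Let $y^{n_k}\to p$. Then $p\in S_D$ by part 1, and Lemma 3.9 gives

$$\lim_n\|x^n-p\|=\lim_k\|x^{n_k}-y^{n_k}\|=\lim_nr_n=\lim_n\operatorname{dist}(x^n,C).$$

By (2.2), $P_C(x^n)\to p$. Part 1 then yields $y^n\to p$.

3. We have $\sum\kappa_nr_n^2\le\sum\Pi_n<\infty$, and $\{r_n\}$ converges. Thus (3.17) forces $r_n\to0$, so $x^n-y^n\to0$. By part 1, all weak cluster points of $\{x^n\}$ lie in $S_D$. Lemma 3.9(2) and Lemma 2.3 finish the proof. □

**Corollary 3.11.** *Fix $\mu$, the constants in Assumption 3.2(IV)–(V), and a sequence $\gamma_n\ge0$. Suppose that $\{\gamma_n\}$ is monotone, or satisfies (1.5) with the constant (3.15). Then the following are equivalent:*

(a) *$\{x^n\}$ converges weakly to a solution in every run of Algorithm 3.1 that satisfies Assumption 3.2;*

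(b) *condition (3.17) holds.*

*In particular, for constant $\gamma$, statement (a) holds exactly when $\gamma<1-\mu$.*

*Proof.* A monotone sequence satisfying (3.17) has $\sigma_n=0$ for large $n$, so it satisfies (1.5). Hence (b) implies (a) by Theorem 3.10. If (b) fails, Example 4.1 below contradicts (a). □

**Remark 3.12.** Theorem 3.10(3) covers $\gamma_n=(1-\mu)n/(n+1)$, which tends to the threshold. It also covers sequences that exceed the threshold by a fixed amount at most steps. Given an integer $p\ge2$, take $\gamma_n=0$ when $p$ divides $n$, and $\gamma_n=(1-\mu)(1+\varepsilon/p)$ otherwise. On an interval containing $j$ multiples of $p$, the total deficit is $j(1-\mu)$ and the total excess is at most $(j+1)(1-\mu)\varepsilon$. Thus (1.5) and (3.17) hold.

## 4. Examples

The runs below are computed exactly, with $\eta_n=0$ and $\lambda_1=1$. In each example $\dim\mathbb H\le2$, and $F$ is affine and strongly monotone. Each problem therefore satisfies the assumptions of [5]. Moreover $\|F(x)-F(y)\|=\mu\|x-y\|$, so $\lambda_n=1$ for all $n$.

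**Example 4.1** (Condition (3.17) is necessary). Let $\mathbb H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $F(x)=\mu x$, so that $S=\{0\}$. Let $\gamma_n\ge0$ be any sequence with $\sum\kappa_n<\infty$, and put $k_n=\kappa_n/(1-\mu)\in[0,1]$.

Start on the vertical axis, which we identify with $\mathbb R$. Then $y^n=0$, $v^n=(1-\mu)\omega^n$ and $u^n=(1-k_n)\omega^n$. The iterates stay on this axis, and

$$\Delta^{n+1}=\beta_n\Delta^n-\alpha_nk_n\omega^n. \tag{4.1}$$

If $\delta_n=\theta_n=0$ and $x^1=1$, then

$$x^n\to\prod_{j\ge1}(1-\alpha_jk_j)>0.$$

This limit is not even feasible, which completes the proof of Corollary 3.11.

The failure also occurs with inertia. If $\gamma_n\ge1-\mu$ for all $n$, then $x^0=x^1=1$ gives $x^n\equiv1$ for every choice of inertial parameters. For general summable $\{\kappa_n\}$, prescribe any sequences satisfying (IV) with all $\delta_n>0$. Choose $m$ such that

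$$\sum_{n\ge m}k_n\le\frac{1-\bar\beta}{3+\bar\theta}.$$

The coefficient of $x^{n-1}$ in the linear recursion for $x^{n+1}$ is $-(1-\alpha_n)\delta_n-\alpha_n(1-k_n)\theta_n\ne0$. Solving backwards, we can choose $x^0,x^1$ so that $x^{m-1}=x^m=1$.

Put $\ell_j=\sum_{n=m}^j|\Delta^n|$, so that $\ell_m=0$. If $\ell_j\le1/2$, then $|\omega^n|\le(3+\bar\theta)/2$ for $m\le n\le j$, and (4.1) gives $\ell_{j+1}\le\bar\beta/2+(1-\bar\beta)/2=1/2$. By induction, $x^n\ge1/2$ for all $n\ge m$.

**Example 4.2** (Above the threshold, the feasible points fail too). Let $\gamma_n\equiv\gamma>1-\mu$. Choose $\psi\in(0,\pi/2)$ with $1-\mu\cos\psi<\gamma$. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$F(x)=\mu e^{i\psi}x-1,\qquad\zeta=\mu\sin\psi+i,\qquad C=\{t\zeta:t\ge0\}.$$

Since $\langle F(0),\zeta\rangle=-\mu\sin\psi<0$, we have $0\notin S$. There is $\omega_0>0$ such that every real $\omega\ge\omega_0$ satisfies

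$$\langle\omega-F(\omega),\zeta\rangle=\mu\sin\psi\,(1-\mu\omega\cos\psi)\le0,$$

$$\langle\omega-F(\omega),\omega-F(0)\rangle=\big((1-\mu\cos\psi)\omega+1\big)(\omega+1)\le\gamma\omega^2.$$

For real $\omega^n\ge\omega_0$, the first inequality gives $y^n=0$, and the second gives $u^n=\omega^n+1$.

Take $x^0=x^1=\omega_0$ and any parameters satisfying (IV). By induction, all iterates are real, $\omega^n\ge\omega_0$, and $\Delta^{n+1}=\beta_n\Delta^n+\alpha_n\ge\underline\alpha$. Thus $x^n\to+\infty$, while $y^n\equiv0\notin S$.

**Example 4.3** (The constant in (1.5) must be restricted). Let $\mathbb H=\mathbb R$, $C=(-\infty,0]$ and $F(x)=\mu x-1$, so that $S=\{0\}$. Take $\delta_n=\theta_n=0$, $\alpha_n=1/4$, $x^0=x^1=1$, and

$$\gamma_n=\begin{cases}0,&n\in\{8,16,32,\dots\},\\1-\mu+24/n,&\text{otherwise}.\end{cases}$$

Condition (3.17) holds, and the excess is $O(1/n)$. Each block $2^j\le n<2^{j+1}$ has total excess at most $24$. Hence (1.5) holds with $N=8$ and with $24/(1-\mu)$ in place of $\varepsilon$.

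Suppose that $x=x^n\ge\max\{1,n/8\}$. Then $y^n=0$. If $\gamma_n=0$, we get $u^n=0$ and $x^{n+1}=3x/4$. Otherwise

$$\big((1-\mu)x+1\big)(x+1)\le(1-\mu)x^2+3x\le\gamma_nx^2,$$

so $u^n=x+1$ and $x^{n+1}=x+1/4$.

In particular, $x^8=11/4\ge9/6$. Let $m\ge8$ be a power of two with $x^m\ge(m+1)/6$. Then $x^{m+1}\ge(m+1)/8$, and each of the next $m-1$ steps adds $1/4$. Therefore $x^n\ge n/8$ for $m<n\le2m$, and

$$x^{2m}\ge\frac{3m-1}8\ge\frac{2m+1}6.$$

By induction, $x^n\ge n/8$ for all $n$, so the iterates are unbounded.

## 5. Conclusion

Under the other assumptions of [5], DIRPA is guaranteed to converge weakly to a solution with a constant relaxation parameter exactly when $0\le\gamma<1-\mu$. This doubles the range of [5]. For variable parameters that are monotone, or satisfy (1.5) with the constant (3.15), the exact condition is (3.17). The convergence theorem also allows non-monotone inertial parameters and inexact projections within the bounds of Assumption 3.2.

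We do not claim that the value of $\varepsilon$ or the bounds in Assumption 3.2(IV)–(V) are optimal. We also leave open whether the whole sequence $\{y^n\}$ must converge weakly when $\gamma=1-\mu$ and $\dim\mathbb H=\infty$.
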